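# An Arbitrarily Small Change of the Laplace or ReLU Tangent Kernel During Training Can Make Overfitting Benign

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel gradient flow when the kernel may change during training but must stay within a factor $\kappa>1$ of a reference kernel, either the Laplace kernel or an infinite-width ReLU neural tangent kernel. The $n$ inputs are iid on a cube of fixed dimension $d\ge2$, with a density bounded above and below. The regression function is bounded and the labels carry independent noise. In this setting, every constant kernel in the allowed range leads to an inconsistent interpolant. We show that, for every $\kappa>1$, a data-driven change of the kernel makes the interpolant consistent. The smallest possible cost of interpolation has, in probability, the exact order
$$n^{-\theta},\qquad \theta=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
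Hence the minimax rate for $s$-Hölder functions is attainable at interpolation if and only if $\theta\ge 2s/(2s+d)$. For overfitting to be benign, the kernel must depend on the labels and change an unbounded number of times. For a nonzero regression function, the risk must then also go through a double descent in training time. The results are asymptotic in $n$, and our kernel path is constructed from a pilot estimator.

## 1 Introduction

A model overfits benignly if it interpolates noisy data and is nevertheless consistent. In fixed dimension, kernel gradient flow with the Laplace kernel does not do so (Rakhlin and Zhai, 2019). Neither does gradient flow with the neural tangent kernel, NTK, of a ReLU network (Haas et al., 2023). These results concern a kernel that is constant during training.

Allerbo (2023) proposed to change the kernel instead, by sending its bandwidth to zero. His experiments show double descent and interpolants that generalize well. They also suggest that preconditioning, which changes the NTK, makes a neural network overfit more benignly, a direction he leaves for further research. His generalization bound contains a non-vanishing constant, and so does not decide consistency.

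In both of his procedures, the final kernel is a spike, very far from the initial kernel. Adding a spike to a *constant* kernel is also known to give benign overfitting (Haas et al., 2023). It is therefore unclear whether the change itself contributes anything. Can changing the kernel make overfitting benign when every kernel that is used, and every mixture of them, overfits harmfully? If so, how large must the change be?

We show that it can, and that any fixed relative change is enough. Our **main contributions** concern gradient flow with Laplace and ReLU tangent kernels, under the random design model of Section 3.1 with $d\ge2$:

- We determine the *exact cost of interpolation*, $n^{-\theta}$, when the kernel stays within a factor $\kappa$ of the reference kernel. This gives consistency for every $\kappa>1$, and a *sharp threshold in $\kappa$ for minimax optimality*.
- We show that *both time dependence and label dependence are necessary*. A kernel that changes a bounded number of times, or that ignores the labels, gives an inconsistent interpolant for every fixed $\kappa$.
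- We show that *double descent is unavoidable*. Every such kernel path is consistent early in training and inconsistent at a later time, so benign overfitting can only occur as a second descent.
- We conclude that, in the infinite-width NTK model, a *preconditioner with condition number arbitrarily close to one* can make a ReLU network overfit benignly.

The proofs are collected in Appendix A.

## 2 Related Work

**Harmful overfitting in fixed dimension**: Inconsistency of minimum-norm interpolation was proved by Rakhlin and Zhai (2019) for the Laplace kernel, and extended by Buchholz (2022) and Beaglehole et al. (2023). Mallinar et al. (2022) classify overfitting as benign, tempered or catastrophic. Closest to our work, Haas et al. (2023) prove inconsistency for overfitting functions whose Sobolev norm is within a constant factor of the minimum. Our Proposition 2 is a quantitative version of their argument, for arbitrary bounded regression functions. One might expect a bounded change of the kernel to preserve their norm condition. Proposition 1 shows that it does not.

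**Benign overfitting in fixed dimension**: Minimax optimal interpolants have been built from singular smoothing kernels (Belkin et al., 2019; Chhor et al., 2022). Haas et al. (2023) obtain optimal rates up to logarithms by adding a shrinking spike to the kernel, and transfer this idea to networks by modifying the activation function. Park et al. (2025) modify the initialization. These constructions all put a singular or shrinking local component into the method, whereas our kernels are uniformly equivalent to one fixed kernel. Adding narrow spikes to a good estimator is a well-known way to write down a benign interpolant (see Chhor et al., 2022). Our question is which such interpolants training can reach.

**Preconditioning and inexact gradients**: The effect of a constant preconditioner on linear interpolation was studied by Amari et al. (2021) and Oravkin and Rebeschini (2021). Geifman et al. (2023) precondition wide networks to accelerate training. A bounded, varying preconditioner acts as a relative gradient error, a classical model in optimization (see Vernimmen and Glineur, 2025). The monotone quantity in our Lemma 3 is modeled on the analysis of greedy algorithms by DeVore and Temlyakov (1996), a setting where slow trajectories were constructed by Klusowski and Siegel (2023). That eigenvalues on many scales lengthen the path of gradient flow was shown by Gupta et al. (2021).

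## 3 Kernel Gradient Flow with Bounded Kernel Changes

### 3.1 Notation and Assumptions

Let $\Omega=[0,1]^d$ with $d\ge2$. The inputs $x_1,\dots,x_n$ are iid with a density $p$ that is bounded above and away from zero on $\Omega$. The labels are $y_i=f(x_i)+\varepsilon_i$, where $f$ is measurable and $|f|\le B$. The $\varepsilon_i$ are iid and independent of the inputs, with mean zero and variance $\varsigma^2\in(0,\infty)$. The excess risk is $R(h)=\int_\Omega(h-f)^2p$.

The reference kernel $k$ has reproducing kernel Hilbert space, RKHS, $\mathcal H$, with norm $\|\cdot\|$. Let $W^\nu$ denote the $L^2$ Sobolev space of order $\nu$. We assume:

- **(K1)** $\mathcal H=W^\nu(\Omega)$ with equivalent norms, where $\nu=(d+1)/2$.
- **(K2)** $k$ is Lipschitz and smooth off the diagonal, and $|\partial_x^\alpha\nabla_{x'}k(x,x')|\le C|x-x'|^{-|\alpha|}$ for $|\alpha|\le d+1$.

Proposition 4 verifies both conditions for Laplace and ReLU tangent kernels.

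We write $k_x=k(\cdot,x)$, $K=(k(x_i,x_j))_{ij}$ and $\|u\|_n^2=\frac1n\sum_iu_i^2$. The sampling operator $Sh=(h(x_i))_i$ has adjoint $S^*u=\frac1n\sum_iu_ik_{x_i}$. The positive eigenvalues of $\Sigma=S^*S$ are the eigenvalues of $K/n$, the smallest being $\lambda_{\min}$. An *interpolant* is an $h\in\mathcal H$ with $Sh=y$. For $\kappa>1$, we set
$$\theta=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad m=\frac{\kappa+\kappa^{-1}}2,\qquad r=\frac{\kappa-\kappa^{-1}}2,\qquad T=n^{1+1/d}.$$

A statement holds *with high probability* if, for every $\delta>0$, its constants can be chosen so that it holds with probability at least $1-\delta$ for all $n\ge n_0$. The positive constants $c,C,n_0$ may depend on $\delta,\kappa,d,k,p,B$, the noise law, and the parameters $A$ and $s$ below. They do not depend on $f$, except that $n_0$ may do so in lower bounds on the risk.

### 3.2 Introducing $\kappa$-Paths

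A *$\kappa$-path* is a measurable family of kernels $(k_t)_{t\ge0}$ with
$$\kappa^{-1}k\preceq k_t\preceq\kappa k,$$
where $\preceq$ means that the difference is positive semi-definite. The path may depend on all the data. Equivalently, $k_t(x,x')=\langle k_x,P_tk_{x'}\rangle$ for a self-adjoint operator $P_t$ on $\mathcal H$ with spectrum in $[\kappa^{-1},\kappa]$.

Kernel gradient flow starts from $\hat f_0=0$ and follows
$$\partial_t\hat f_t=\frac1n\sum_{i=1}^nk_t(\cdot,x_i)\big(y_i-\hat f_t(x_i)\big)=P_tg_t,\qquad g_t=S^*y-\Sigma\hat f_t.\tag{1}$$
Up to the time unit, this is the flow considered by Allerbo (2023). Its training error is $E_t=\|y-S\hat f_t\|_n^2$. Almost surely $\lambda_{\min}>0$, and then every $\kappa$-path converges to an interpolant $\hat f_\infty$ (Lemma 3).

We write $f^\circ_t$ and $g^\circ_t$ for the flow with the constant kernel $mk$. Its limit $f^\circ_\infty$ is the minimum-norm interpolant.

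### 3.3 Generalization Properties of $\kappa$-Paths

For $A>0$, let
$$\mathcal F_n(A)=\{g\in\mathcal H:\ \|g\|_\infty\le A,\ \|g\|^2\le A^2T\}.$$
For a suitable $A$, this class contains every function bounded by $B$, once it has been smoothed at the typical distance $n^{-1/d}$ between inputs.

**Theorem 1.** *Under the assumptions of Section 3.1, let $\kappa>1$ and $A>0$. With high probability:*

*(i) For every $g\in\mathcal F_n(A)$, there is a $\kappa$-path with $\|\hat f_\infty-g\|_{L^2}^2\le Cn^{-\theta}$.*

*(ii) Every $\kappa$-path has $R(\hat f_\infty)\ge c\,n^{-\theta}$.*

*(iii) Some $\kappa$-path has $R(\hat f_\infty)\ge c\,n^{\theta/d}$.*

The three parts have the following interpretation.

- Part (i) holds for all $g$ simultaneously, so $g$ may be an estimator. Training can imitate that estimator and interpolate the data, at an additional cost of order $n^{-\theta}$.
- Part (ii) shows that this cost cannot be reduced, even by a path that knows $f$. For $f\in\mathcal H$, taking $g=f$ gives $\inf_{\text{paths}}R(\hat f_\infty)\asymp n^{-\theta}$. The exponent does not depend on $d$.
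- Part (iii) shows that equally small changes can make overfitting catastrophic.

**Corollary 1.** *Under the assumptions of Section 3.1, with $B$ known:*

*(i) For every $\kappa>1$, there is a $\kappa$-path, computed from the data, such that $R(\hat f_\infty)\to0$ in probability for every $f$ with $|f|\le B$.*

*(ii) Fix a ball of $s$-Hölder functions, $s>0$. There is a $\kappa$-path, computed from the data, with $R(\hat f_\infty)=O_P(n^{-2s/(2s+d)})$ uniformly over the ball if and only if*
$$\kappa\ge\frac{\big(\sqrt{2s+d}+\sqrt{2s}\big)^2}{d}.$$

**Remark 1.** The rate in (ii) is the minimax rate under Gaussian noise (Stone, 1982). For Lipschitz functions, the threshold is about $2.38$ for $d=10$ and $1.33$ for $d=100$.

Theorem 1 rests on two propositions. The first determines, up to constants, which interpolants can be reached.

**Proposition 1.** *Under the assumptions of Section 3.1, with high probability:*

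*(i) For every $\kappa$-path and every $t\in[T,\infty]$,*
$$E_t\le C(T/t)^{1-\theta},\qquad\|\hat f_t\|^2\le CT\min\{t/T,\ n^{1/d}\}^\theta.$$

*(ii) Every interpolant $h$ with $\|h\|^2\le cTn^{\theta/d}$ is the limit of a $\kappa$-path for which each $k_t-mk$ has rank at most two.*

The second relates the norm of an overfitting function to its risk.

**Proposition 2.** *Under the assumptions of Section 3.1, with high probability, every $h\in\mathcal H$ with $\|y-Sh\|_n^2\le\varsigma^2/4$ satisfies*
$$\|h\|^2\ge cT\qquad\text{and}\qquad R(h)\ge c\big(T/\|h\|^2\big)^d.$$

The minimum-norm interpolant has squared norm of order $T$. A bounded change of the kernel can thus exceed this by the polynomial factor $n^{\theta/d}$, which is enough to fit the noise with narrow spikes. The next theorem shows that this requires a kernel that keeps responding to the labels.

**Theorem 2.** *Under the assumptions of Section 3.1:*

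*(i) With high probability, every $\kappa$-path that is piecewise constant with at most $J$ pieces has $R(\hat f_\infty)\ge c\,\kappa^{-2dJ}$. Here $c$ does not depend on $\kappa$ or $J$, and the pieces may depend on the labels.*

*(ii) Any $\kappa$-path that depends on the data only through $x_1,\dots,x_n$ has $R(\hat f_\infty)\ge c$ with high probability.*

**Remark 2.** By (i) with $J=1$, every kernel on the path of Corollary 1, and every average of these kernels, is inconsistent when it is kept constant. A constant kernel needs $\kappa\ge cn^{a/(2d)}$ to reach the risk $n^{-a}$.

### 3.4 Double Descent in Training Time

Double descent in the number of epochs is well documented for neural networks (Nakkiran et al., 2021). For $\kappa$-paths, it is the only way to arrive at a benign interpolant.

**Theorem 3.** *Under the assumptions of Section 3.1, let $\kappa>1$.*

*(i) At $t=n^{1/4}$, the supremum of $R(\hat f_t)$ over all $\kappa$-paths tends to zero in probability.*

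*(ii) With high probability, there is a constant $C_0$ such that, for every $\kappa$-path and every $t\ge C_0T$,*
$$R(\hat f_t)\ge c\max\big\{(T/t)^{d\theta},\ n^{-\theta}\big\}.$$

If $f\ne0$, every path that overfits benignly therefore passes through four phases:

- At **initialization**, the risk is the positive constant $R(0)$.
- At **$t=n^{1/4}$**, the signal has been learned and the risk is $o(1)$.
- At **$t=C_0T$**, the noise has largely been fitted and the risk is at least a constant.
- At **convergence**, the data are interpolated and the risk is again $o(1)$.

### 3.5 Constructing the Path

The velocity of a $\kappa$-path may deviate from the gradient by a fixed fraction of its length. The distance that it can travel in directions invisible to the training data is therefore proportional to the total length of the trajectory. To make the trajectory long, we move part of the residual into slowly decaying eigendirections of $\Sigma$ and amplify it there.

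This requires eigenvalues on all scales below $1/T$. To lose no more than a constant factor, their gaps must also be summable on a logarithmic scale. Let
$$\operatorname{gap}(\lambda)=\min\Big\{1,\ \min_\mu|\log(\mu/\lambda)|\Big\},$$
where $\mu$ ranges over the positive eigenvalues of $\Sigma$. Unusually close pairs of inputs supply the eigenvalues that we need.

**Proposition 3.** *Under the assumptions of Section 3.1, with high probability,*
$$\int_{1/(Tn^{1/d})}^{1/T}\operatorname{gap}(\lambda)\,\frac{d\lambda}\lambda\le C.$$

**Remark 3.** The close pairs are essential. If all inputs are at least $cn^{-1/d}$ apart, as on a grid, then (2) and Lemma 3(i) below give $\|\hat f_t\|^2\le CT\|y\|_n^2$ for every $\kappa$-path.

---

**Algorithm 1.** Steering kernel gradient flow to an interpolant.

**Input:** The data, $\kappa$, an interpolant $h$, a time unit $\tau>0$ and a range $L\ge1$. **Output:** A $\kappa$-path, or failure.

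1. Multiply $\Sigma$ and $S^*y$ by $\tau$, so that time is measured in units of $\tau$. Compute $\operatorname{gap}$, $f^\circ$ and $g^\circ$ in these units.
2. For each distinct positive eigenvalue $\mu$, choose a unit eigenvector $\varphi_\mu$ with $\langle\varphi_\mu,S^*y\rangle\ge0$. On $\Lambda=\{\lambda\in[1/L,1]:\operatorname{gap}(\lambda)<1\}$, let $\pi(\lambda)$ be the nearest eigenvalue on the logarithmic scale. Set
$$a=\sum_\mu\Big(\int_{\Lambda\cap\pi^{-1}(\mu)}\lambda^{\theta-1}d\lambda\Big)^{1/2}\varphi_\mu.$$
3. For $j=0,1,2$, set $M_j(t)=\langle a,\Sigma^je^{-2t\Sigma}a\rangle$ and $\bar M_j(t)=\Gamma(\theta+j)(2t)^{-\theta-j}$. Set $\eta(t)=\max_j|M_j(t)/\bar M_j(t)-1|$ and $\beta(t)=(1-2\eta(t))_+$.
4. *Seed.* For $t\in[0,1]$, set $b_t=r\sqrt\theta\,e^{-3m}\int_0^t\|g^\circ_u\|du$ and $z_t=b_t\,e^{m(1-t)\Sigma}e^{-\Sigma}a$.
5. *Amplify.* For $t\ge1$, set $z_t=b_1\exp\big(\theta\int_1^t\beta(u)\frac{du}u\big)e^{-t\Sigma}a$. Stop at the first time $t_1$ that maximizes $\|z_t\|$ on $[1,L]$.
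6. *Steer.* For $t\ge t_1$, set $z_t=e^{-m(t-t_1)\Sigma}z_{t_1}$, and let $Z=\int_{t_1}^\infty\|\Sigma z_u\|du$. Report failure unless $\|h-f^\circ_\infty\|<rZ$. Set $\zeta_t=0$ for $t\le t_1$, and afterwards
$$\zeta_t=\frac{h-f^\circ_\infty}{Z}\int_{t_1}^t\|\Sigma z_u\|du.$$
7. Set $\hat f_t=f^\circ_t-z_t+\zeta_t$. Return the operators $P_t$ of Lemma 2 that satisfy $P_tg_t=\partial_t\hat f_t$.

---

## 4 Connection to Neural Networks

Consider a fully connected ReLU network with $D\ge1$ hidden layers and input $\tilde x=(x,1)$, so that biases enter in the first layer. Its infinite-width NTK (Jacot et al., 2018) is $k(x,x')=|\tilde x||\tilde x'|F_D$. Here $\vartheta_0$ is the angle between $\tilde x$ and $\tilde x'$, $F_0=\cos\vartheta_0$, and
$$\cos\vartheta_l=\frac{\sin\vartheta_{l-1}+(\pi-\vartheta_{l-1})\cos\vartheta_{l-1}}\pi,\qquad F_l=\Big(1-\frac{\vartheta_{l-1}}\pi\Big)F_{l-1}+\cos\vartheta_l.$$

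**Proposition 4.** *This NTK, for every $D\ge1$, and the Laplace kernel $e^{-|x-x'|/\sigma}$, for every $\sigma>0$, satisfy (K1) and (K2).*

In the NTK model with zero initial output, the network is linear in features $\Phi(x)$ with $\langle\Phi(x),\Phi(x')\rangle=k(x,x')$. Preconditioning gradient flow by $P_t$ turns the kernel into $\langle\Phi(x),P_t\Phi(x')\rangle$. The closed span of the features is isometric to $\mathcal H$, so every $\kappa$-path is realized by preconditioners with condition number at most $\kappa^2$.

Corollary 1 thus confirms, in this model, Allerbo's suggestion that preconditioning alone can make a network overfit benignly. The preconditioner can be a rank-two perturbation of a multiple of the identity, with condition number arbitrarily close to one. It does not use the test inputs.

## 5 Conclusions

For Laplace and ReLU tangent kernels with random inputs in dimension $d\ge2$, the inconsistency of kernel gradient flow at interpolation depends on the kernel being constant. A change by any factor $\kappa>1$ can reduce the cost of interpolation to order $n^{-\theta}$, and no further. Doing so requires repeated, label-dependent changes, and forces a double descent when the signal is nonzero.

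These results describe what a changing kernel can do, and are not a practical training method. Our path is steered toward a pilot estimator, and for $\kappa$ near one the rate is very slow. We have not shown that standard optimizers or finite-width networks follow such paths.

## A Proofs

Fix a smooth function $\psi$ with $\psi(0)=1$, supported in the open unit ball, and write $\psi_{x,\rho}=\psi((\cdot-x)/\rho)$. Let $\Delta_i=\min\{1,\min_{j\ne i}|x_i-x_j|\}$. Derivatives in time are taken almost everywhere.

**Proof of Theorem 1.** We use Propositions 1 and 2, and Lemma 1 below.

(i) For $M\ge1$, let $\rho=Mn^{-(1+\theta)/d}$ and $\rho_i=\min\{\rho,\Delta_i/2\}$. Then
$$h_M=g+\sum_i\big(y_i-g(x_i)\big)\psi_{x_i,\rho_i}$$
is an interpolant. Since $1/\rho_i\le1/\rho+2/\Delta_i$, Lemma 1 gives
$$\|h_M\|^2\le CT+\frac{Cn}\rho=CT+\frac CM\,Tn^{\theta/d},\qquad\|h_M-g\|_{L^2}^2\le Cn\rho^d=CM^dn^{-\theta}.$$
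For a large constant $M$ and large $n$, Proposition 1(ii) applies to $h_M$.

(ii) Insert $\|\hat f_\infty\|^2\le CTn^{\theta/d}$ into Proposition 2.

(iii) Divide $\Omega$ into $N^d$ equal cubes, where $N=\lceil(2n)^{1/d}\rceil$. At least half of them have no input in their interior. Let $q$ be the sum of the bumps of radius $1/(2N)$ centered in these cubes. Then $Sq=0$, $\int q^2p\ge c$, and $\|q\|^2\le CN^{d+1}\le CT$. For a small constant $c'$, both functions $f^\circ_\infty\pm c'n^{\theta/(2d)}q$ are reachable by Proposition 1(ii). The average of their risks is at least $c'^2n^{\theta/d}\int q^2p$. ∎

**Lemma 1.** *(i) If the open balls with centers $w_i$ and radii $\rho_i\le\sqrt d$ are disjoint, then $q=\sum_iu_i\psi_{w_i,\rho_i}$ satisfies $\|q\|_{L^2}^2\le C\sum_iu_i^2\rho_i^d$ and $\|q\|^2\le C\sum_iu_i^2/\rho_i$.*

*(ii) With high probability,*
$$\|y\|_n^2\le C,\qquad\sum_i\frac{1+y_i^2}{\Delta_i}\le CT,\qquad\|f^\circ_\infty\|^2\le CT,\qquad\lambda_{\min}\ge\frac c{Tn^{1/d}},$$
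*and, for every $\lambda>0$, at most $Cn(T\lambda)^{3/2}$ eigenvalues of $K/n$ are smaller than $\lambda$.*

*Proof.* (i) The supports are disjoint. By scaling, $u\mapsto q$ is therefore bounded from $\ell^2$ with weights $\rho_i^d$ to $L^2(\mathbb R^d)$, and from $\ell^2$ with weights $\rho_i^{-d-2}$ to $W^{d+1}(\mathbb R^d)$. Interpolating halfway (Bergh and Löfström, 1976), it is bounded from $\ell^2$ with weights $\rho_i^{-1}$ to $W^\nu(\mathbb R^d)$. Now use (K1).

(ii) The smallest squared norm of a function with values $u$ at the inputs is $u^\top K^{-1}u$. Part (i), with radii $\Delta_i/2$, shows that $K$ is invertible and that
$$u^\top K^{-1}u\le C\sum_iu_i^2/\Delta_i.\tag2$$
We have $\mathbb P(\Delta_i\le\rho)\le Cn\rho^d$. Since $d\ge2$, it follows that $\mathbb E\Delta_i^{-j}\le Cn^{j/d}$ for $j\in\{1,3/2\}$. Markov's inequality and a union bound give the first two claims, together with
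$$\sum_i\Delta_i^{-3/2}\le Cn^{1+3/(2d)},\qquad\min_i\Delta_i\ge cn^{-2/d}.$$
The third and fourth claims now follow from (2). By (2) and the min-max principle, the number of eigenvalues of $K/n$ below $\lambda$ is at most
$$\#\{i:\Delta_i<Cn\lambda\}\le(Cn\lambda)^{3/2}\sum_i\Delta_i^{-3/2}\le Cn(T\lambda)^{3/2}.\qquad∎$$

**Proof of Corollary 1.** There is an estimator $\tilde f$ with $\mathbb E\|\tilde f-f\|_{L^2}^2\to0$ for every bounded $f$ (Stone, 1977). For each Hölder ball, there is one with $\mathbb E\|\tilde f-f\|_{L^2}^2\le Cn^{-2s/(2s+d)}$ on the ball (Györfi et al., 2002). Let $g$ be the $L^2$ projection of $\tilde f$ onto the closed convex set $\mathcal F_n(A)$. Then
$$\|g-f\|_{L^2}\le\|\tilde f-f\|_{L^2}+\operatorname{dist}(f,\mathcal F_n(A)).$$

Extend $f$ to a compactly supported function on $\mathbb R^d$, and convolve it with a smooth, compactly supported kernel at scale $n^{-1/d}$. The result is bounded by $C$ and has $W^\nu$ norm at most $Cn^{\nu/d}=C\sqrt T$. It thus lies in $\mathcal F_n(A)$ for a suitable $A$, and the distance tends to zero. In the Hölder case, a Hölder extension and a kernel of order $\lceil s\rceil$ make the distance at most $Cn^{-s/d}$.

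Run Algorithm 1 with $h=h_M$, $\tau=M'T$ and $L=n^{1/d}/M'$, for all powers of two $M,M'\in[1,n^{1/d}]$. Keep a successful run with the smallest $M$, and use the constant kernel if there is none. This rule involves neither $f$ nor $\delta$. By the proofs of Theorem 1(i) and Proposition 1(ii), with high probability it selects $M\le C$. Hence
$$R(\hat f_\infty)\le C\|g-f\|_{L^2}^2+Cn^{-\theta}.$$

This proves (i). The condition in (ii) is equivalent to $\theta\ge2s/(2s+d)$. It is therefore sufficient, and it is necessary by Theorem 1(ii). ∎

**Proof of Proposition 1.** We use Lemmas 3 and 4 below.

(i) Lemma 3(ii) with $h=f^\circ_\infty$, together with Lemma 1, gives
$$E_t\le C(T/t)^{1-\theta},\qquad\|\hat f_t\|^2\le CT(t/T)^\theta.$$
By Lemma 3(i), the squared length of the trajectory after time $T_1=Tn^{1/d}$ is at most $\kappa^2E_{T_1}/\lambda_{\min}\le CTn^{\theta/d}$.

(ii) By (i), there is a power of two $C_0\ge1$ such that every $\kappa$-path has $E_\tau\le\varsigma^2/4$ at $\tau=C_0T$. The constant kernel $mk$ is a $\kappa$-path, so the first claim of Proposition 2 gives $\|f^\circ_\tau\|^2\ge cT$.

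By Proposition 3, Lemma 4 applies with $L=n^{1/d}/C_0$ and $G=C$. Thus every interpolant with $\|h-f^\circ_\infty\|^2\le cTn^{\theta/d}$ is reached. Finally, $\|h-f^\circ_\infty\|\le\|h\|$, since $f^\circ_\infty$ is orthogonal to $\ker S$. The rank bound is part of Lemma 2. ∎

**Lemma 2.** *Let $\gamma=\theta/(1-\theta)$. For $v,g\in\mathcal H$, the following are equivalent:*

*(a) $v=Pg$ for a self-adjoint $P$ with spectrum in $[\kappa^{-1},\kappa]$.*

*(b) $\|v-mg\|\le r\|g\|$.*

*(c) $\|v-g\|^2\le4\gamma\langle v,g\rangle$.*

*In (a), $P$ can be chosen measurably in $(v,g)$, with $P-mI$ of rank at most two.*

*Proof.* The spectral condition says that $\|P-mI\|\le r$, so (a) implies (b). Conversely, let $u=v-mg$. If $u=0$, take $P=mI$. Otherwise, let $Q_\pm$ be the orthogonal projection onto the span of $g/\|g\|\pm u/\|u\|$. These two spans are orthogonal, and
$$P=mI+\frac{\|u\|}{\|g\|}(Q_+-Q_-)$$
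satisfies $Pg=v$ and $\|P-mI\|\le r$.

Expanding the squares shows that (b) and (c) are equivalent, since $m^2-r^2=1$ and $2(m-1)=4\gamma$. ∎

**Lemma 3.** *For every $\kappa$-path and every label vector:*

*(i) For $0\le t\le t'$,*
$$\int_t^{t'}\|\partial_u\hat f_u\|du\le\sqrt{\frac\kappa2(t'-t)(E_t-E_{t'})},\qquad\int_t^\infty\|\partial_u\hat f_u\|du\le\kappa\sqrt{\frac{E_t}{\lambda_{\min}}}.$$

*(ii) If $y=Sh$, then $E_t\le CE_0^\theta(\|h\|^2/t)^{1-\theta}$ and $\|\hat f_t\|^2\le C\|h\|^{2(1-\theta)}(tE_0)^\theta$, where $C$ depends only on $\kappa$.*

*Proof.* We may assume $E_0>0$. The residual solves a linear equation, so then $E_t>0$ for all $t$. Write $g=g_t$ and $v=P_tg$. Then
$$E'=-2\langle v,g\rangle,\qquad\langle v,g\rangle\ge\kappa^{-1}\max\{\|g\|^2,\|v\|^2\}.\tag3$$

(i) The first bound follows from (3) and the Cauchy–Schwarz inequality. For the second, $\|g\|^2\ge\lambda_{\min}E$ and (3) give $-(\sqrt E)'\ge\kappa^{-1}\sqrt{\lambda_{\min}}\,\|v\|$.

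(ii) Let $w=h-\hat f_t$, so that $g=\Sigma w$ and $E=\langle w,g\rangle$. By Lemma 2(c),
$$\langle w,g\rangle\langle w,v\rangle\ge-\tfrac14\langle w,v-g\rangle^2\ge-\gamma\|w\|^2\langle v,g\rangle.$$
Therefore
$$(\|w\|^2E^\gamma)'=-2E^{\gamma-1}\big(\langle w,g\rangle\langle w,v\rangle+\gamma\|w\|^2\langle v,g\rangle\big)\le0.$$
It follows that $\|g\|^2\ge E^2/\|w\|^2\ge E^{2+\gamma}/(\|h\|^2E_0^\gamma)$. By (3),
$$(E^{-1-\gamma})'\ge\frac2{\kappa\|h\|^2E_0^\gamma}.$$
Integrating, and using $1/(1+\gamma)=1-\theta$, gives the bound on $E_t$. To bound the norm, apply (i) on the intervals $[2^{-j-1}t,2^{-j}t]$, $j\ge0$. The resulting series is geometric with ratio $2^{-\theta/2}$. ∎

**Lemma 4.** *Whenever Algorithm 1 succeeds, it returns a $\kappa$-path whose flow converges to $h$. Suppose that, in the original units,*
$$\int_{1/(L\tau)}^{1/\tau}\operatorname{gap}(\lambda)\frac{d\lambda}\lambda\le G.$$
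*Then there are $c,L_0>0$, depending only on $\kappa$ and $G$, such that the algorithm succeeds if $L\ge L_0$ and $\|h-f^\circ_\infty\|<cL^{\theta/2}\|f^\circ_\tau\|$.*

*Proof.* We work in the units of the algorithm, where $\tau=1$.

*Step 1: a sufficient condition for admissibility.* The curve $\hat f_t$ is locally Lipschitz, starts at zero and converges to $h$. Since $S\zeta_t=0$, its gradient is $g_t=g^\circ_t+\Sigma z_t$.

The vector $z_t$ is a nonnegative combination of the $\varphi_\mu$, and $g^\circ_t=e^{-mt\Sigma}S^*y$. The choice of signs thus gives $\langle g^\circ_t,\Sigma z_t\rangle\ge0$, and hence $\|g_t\|\ge\max\{\|g^\circ_t\|,\|\Sigma z_t\|\}$. Moreover,
$$\partial_t\hat f_t-mg_t=\zeta_t'-z_t'-m\Sigma z_t.$$
By Lemma 2 and uniqueness for the linear equation (1), it suffices to check that
$$\|z_t'+m\Sigma z_t-\zeta_t'\|\le r\max\{\|g^\circ_t\|,\|\Sigma z_t\|\}.\tag4$$

*Step 2: the three phases satisfy (4).* During seeding,
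$$z_t'+m\Sigma z_t=b_t'\,e^{m(1-t)\Sigma}e^{-\Sigma}a.$$
We have $\|a\|^2\le1/\theta$, and $a$ involves only eigenvalues below $3$. The norm is therefore at most $r\|g^\circ_t\|$.

During amplification, $-z_t'=\Sigma z_t-(\theta\beta/t)z_t$. Apply the equivalence of (b) and (c) in Lemma 2 to $v=-z_t'$ and $g=\Sigma z_t$. It shows that (4) holds if
$$\Big(\frac{\theta\beta}t\Big)^2M_0+4\gamma\frac{\theta\beta}tM_1\le4\gamma M_2.\tag5$$
Now
$$\bar M_1=\frac\theta{2t}\bar M_0,\qquad\bar M_2=\frac{\theta(1+\theta)}{4t^2}\bar M_0,\qquad\theta+2\gamma\theta=\gamma(1+\theta).$$
So (5) is an equality when $\beta=1$ and each $M_j$ is replaced by $\bar M_j$. If $\beta=0$, then (5) is trivial. Otherwise, its left side is at most
$$(1-2\eta)(1+\eta)\,4\gamma\bar M_2\le(1-\eta)\,4\gamma\bar M_2\le4\gamma M_2.$$

During steering, $z_t'+m\Sigma z_t=0$ and $\|\zeta_t'\|\le r\|\Sigma z_t\|$. This proves the first claim.

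*Step 3: the gaps cost only a constant factor.* Let $e(\lambda)=\operatorname{gap}(\lambda)$ on $\Lambda$, and $e(\lambda)=1$ elsewhere. Let $\phi_j(u)=u^j\exp(-2u)$. Then
$$t^jM_j=\int_\Lambda\phi_j(t\pi(\lambda))\lambda^{\theta-1}d\lambda,\qquad t^j\bar M_j=\int_0^\infty\phi_j(t\lambda)\lambda^{\theta-1}d\lambda.$$
Both $\phi_j(u)$ and $|u\phi_j'(u)|$ are at most $C\exp(-u)$, and $\pi(\lambda)\ge\lambda/3$ on $\Lambda$. The mean value theorem in the variable $\log u$ gives
$$\eta(t)\le C\int_0^\infty e(\lambda)(t\lambda)^\theta\exp(-t\lambda/3)\frac{d\lambda}\lambda.$$
The integral $\int_1^L(t\lambda)^\theta\exp(-t\lambda/3)\,dt/t$ is at most $C$ for all $\lambda$. It is at most $(L\lambda)^\theta/\theta$ for $\lambda<1/L$, and at most $C\exp(-\lambda/6)$ for $\lambda>1$. Since $e=\operatorname{gap}$ on $[1/L,1]$, Fubini's theorem gives
$$\int_1^L\eta(t)\frac{dt}t\le C(1+G)=:G'.$$

Let $L_0=\exp(2G')$. If $L\ge L_0$, some $t\in[L/L_0,L]$ has $\eta(t)\le1/2$. Evaluating the amplification formula at this $t$, and using the maximality of $t_1$, we obtain
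$$\|z_{t_1}\|^2\ge b_1^2\,t^{2\theta}\exp(-4\theta G')\,\frac{\bar M_0(t)}2\ge c\,b_1^2L^\theta.$$
Finally, $\partial_tf^\circ_t=mg^\circ_t$ gives $b_1\ge c\|f^\circ_1\|$. During steering, $z_t'=-m\Sigma z_t$ and $z_t\to0$, so $Z\ge\|z_{t_1}\|/m$. Thus $rZ\ge cL^{\theta/2}\|f^\circ_1\|$. ∎

**Proof of Proposition 2.** For $\rho\in\{1,\frac12,\frac14,\dots\}$, divide $\Omega$ into cubes $Q$ of side $\rho$. Let $\Pi_\rho$ be the $L^2$ projection onto functions that are polynomials of degree less than $\nu$ on each cube.

The Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders) and the Sobolev embedding give $\sup_Q|h-\Pi_\rho h|\le C\rho^{\nu-d/2}|h|_{W^\nu(Q)}$, with the Sobolev seminorm on the right. Squared seminorms are superadditive over cubes. Together with the equivalence of norms on polynomials, this gives
$$\sum_Q\sup_Q|h-\Pi_\rho h|^2\le C\rho\|h\|^2,\qquad\sum_Q\sup_Q|\Pi_\rho(h-f)|^2\le C\rho^{-d}R(h).\tag6$$

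Let $\rho_0=c_0n^{-1/d}$, $I=\{i:\Delta_i>\sqrt d\,\rho_0\}$ and $\|u\|_I^2=\frac1n\sum_{i\in I}u_i^2$. We have $\mathbb E\,\frac1n\sum_{i\notin I}\varepsilon_i^2\le Cc_0^d$. For small $c_0$, Markov's inequality and the law of large numbers therefore give $\|\varepsilon\|_I\ge0.9\varsigma$ with high probability. Below, functions inside $\|\cdot\|_I$ are evaluated at the inputs.

*The norm bound.* Take a dyadic $\rho\in[Mn^{-1/d},2Mn^{-1/d}]$. The values on $I$ of $f$ and of the range of $\Pi_\rho$ span a space $V$ of dimension at most $1+Cn/M^d$. This space is independent of $\varepsilon$, so the projection of $\varepsilon$ onto $V$ has expected squared norm at most $\varsigma^2(1/n+C/M^d)$.

For a large constant $M$, the distance from $\varepsilon$ to $V$ is thus at least $0.8\varsigma$ with high probability. Hence
$$0.8\varsigma\le\|\varepsilon-(\Pi_\rho h-f)\|_I\le\|y-h\|_I+\|h-\Pi_\rho h\|_I.$$
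The first term on the right is at most $0.5\varsigma$. Each cube contains at most $C(M/c_0)^d$ inputs with index in $I$, so by (6) the second term is at most $C\|h\|/\sqrt T$. This gives $\|h\|^2\ge cT$, uniformly over $|f|\le B$.

*The risk bound.* For $x\in Q$,
$$|\Pi_\rho f(x)-f(x)|\le C\rho^{-d}\int_Q|f-f(x)|.$$
By Lebesgue's differentiation theorem, $\sup_{\rho\le\rho_0}|\Pi_\rho f-f|$ tends to zero almost everywhere as $n\to\infty$, and it is bounded. With high probability, we therefore have $\|\Pi_\rho f-f\|_I\le0.1\varsigma$ for all dyadic $\rho\le\rho_0$.

For these $\rho$, the inputs with index in $I$ lie in distinct cubes. The decomposition
$$\varepsilon=(y-h)+(h-\Pi_\rho h)+\Pi_\rho(h-f)+(\Pi_\rho f-f)$$
and (6) yield
$$0.3\varsigma\le C\sqrt{\frac{\rho\|h\|^2}n}+C\sqrt{\frac{R(h)}{n\rho^d}}.$$
Choose a dyadic $\rho$ within a factor two of $c'n/\|h\|^2$. For small $c'$, the first term is at most $0.1\varsigma$, and the norm bound ensures that $\rho\le\rho_0$. We obtain $R(h)\ge cn\rho^d\ge c(T/\|h\|^2)^d$. ∎

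**Proof of Theorem 2.** (i) Let $w=f^\circ_\infty-\hat f_t$. While $P_t=P$ is constant,
$$\langle w,P^{-1}w\rangle'=-2\langle w,\Sigma w\rangle\le0.$$
So $\|w\|$ grows by at most a factor $\kappa$ on each piece, and
$$\|\hat f_\infty\|\le(1+\kappa^J)\|f^\circ_\infty\|\le C\kappa^J\sqrt T.$$
Now apply Proposition 2. Its constants, and those of Lemma 1, do not involve $\kappa$.

(ii) Given the inputs, the flow is linear in the labels. The residual at time $t$ is $U_t$ times the label vector, where $U_0=I$, $U_t'=-(K_t/n)U_t$, and $K_t$ is the kernel matrix of $k_t$. Each $U_t$ is a contraction.

Let $F(t)=\operatorname{tr}(U_tU_t^\top)/n$. Using $K_t\succeq K/\kappa$, $0\preceq U_tU_t^\top\preceq I$ and the eigenvalue count of Lemma 1, we obtain, for every $\lambda>0$,
$$F'\le-\frac{2\lambda}\kappa\big(F-C(T\lambda)^{3/2}\big).$$
Choosing $C(T\lambda)^{3/2}=F/2$ gives $F'\le-cF^{5/3}/T$. Hence $F(t)\le C\min\{1,(T/t)^{3/2}\}$.

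Let $\varepsilon'$ be an independent copy of $\varepsilon$, and let $q_t$ be the flow with labels $\varepsilon-\varepsilon'$. Given the inputs, its expected training error is $2\varsigma^2F(t)$. Applying Lemma 3(i) on $[0,T]$ and on the intervals $[2^jT,2^{j+1}T]$ gives
$$\mathbb E\big(\|q_\infty\|\,\big|\,x_1,\dots,x_n\big)\le C\sqrt T\Big(1+\sum_{j\ge0}2^{-j/4}\Big)\le C\sqrt T.$$
Markov's inequality and Proposition 2, applied with regression function zero and noise $\varepsilon-\varepsilon'$, show that $\int q_\infty^2p\ge c_1$ with probability at least $1-\delta^2$.

The function $q_\infty$ is the difference of two copies of $\hat f_\infty$ that are independent given the inputs. If both have risk below $c_1/4$, then $\int q_\infty^2p<c_1$. By Jensen's inequality,
$$\mathbb P\big(R(\hat f_\infty)<c_1/4\big)^2\le\mathbb E\Big[\mathbb P\big(R(\hat f_\infty)<c_1/4\,\big|\,x_1,\dots,x_n\big)^2\Big]\le\delta^2.\qquad∎$$

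**Proof of Theorem 3.** (i) Fix $g\in\mathcal H$ and let $t=n^{1/4}$. For any realized path, (1) is linear in the labels. We can thus write $\hat f_t=f_1+f_2+f_3$, where the three flows have labels $Sg$, $(f(x_i)-g(x_i))_i$ and $\varepsilon$. The following bounds are uniform over paths.

- Lemma 3(ii) gives $\|S(f_1-g)\|_n^2\le C\|g\|^2t^{\theta-1}\to0$.
- The training error is nonincreasing, so $\|Sf_2\|_n\le2\sqrt{R(g)}+o_P(1)$.
- For the third flow, $E_0-E_t\le2\langle S^*\varepsilon,f_3\rangle$. Lemma 3(i) then gives $\|f_3\|\le\kappa t\|S^*\varepsilon\|=O_P(t/\sqrt n)$.

Thus $\|S(\hat f_t-g)\|_n\le2\sqrt{R(g)}+o_P(1)$.

Lemma 3(i) also gives $\|\hat f_t-g\|^2=O_P(t)$. Since $k$ is bounded, $\Sigma-\mathbb E\Sigma$ has Hilbert–Schmidt norm $O_P(n^{-1/2})$. Hence $\int(\hat f_t-g)^2p$ and $\|S(\hat f_t-g)\|_n^2$ differ by $O_P(t/\sqrt n)=o_P(1)$. It follows that $R(\hat f_t)\le9R(g)+o_P(1)$. As $\mathcal H$ is dense in $L^2$, $R(g)$ can be made arbitrarily small.

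(ii) For $t\ge C_0T$, Proposition 1(i) gives $E_t\le\varsigma^2/4$. Insert its norm bound into Proposition 2. ∎

**Proof of Proposition 3.** Let $\mu(x,x')=\frac12\|k_x-k_{x'}\|^2$. By (K2), $\mu$ is Lipschitz. For $\rho=|x-x'|$, Lemma 1(i) gives
$$1=\langle\psi_{x,\rho},k_x-k_{x'}\rangle\le C\rho^{-1/2}\|k_x-k_{x'}\|.$$
Together these show that
$$c|x-x'|\le\mu(x,x')\le C|x-x'|.\tag7$$

*Step 1: an isolated close pair produces an eigenvalue.* Let $\ell\le1$. Suppose that $|x_1-x_2|\le\ell/4$ and that no other input lies within distance $\ell$ of $x_1$. Write $\mu=\mu(x_1,x_2)$. We claim that $K$ has an eigenvalue $\lambda$ with
$$|\log(\lambda/\mu)|\le C\sqrt{\mu/\ell}.\tag8$$

Let $v=(1,-1,0,\dots,0)^\top/\sqrt2$, so that $v^\top Kv=\mu$. Let $w=(k_{x_1}-k_{x_2})/(\sqrt2\mu)$. Then $\|w\|^2=1/\mu$ and $w(x_1)-w(x_2)=\sqrt2$. By (K2) and (7), $\|w\|_\infty\le C$. Hence $w(x_i)=v_i+b$ for $i=1,2$, for some $|b|\le C$.

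Let $\chi$ be a smooth cutoff at scale $\ell$, equal to one within distance $\ell/2$ of $x_1$ and to zero beyond distance $\ell$. Set $q=(1-\chi)w+b\chi$. Then $S(w-q)=v$. Since $q(x_1)=q(x_2)$, we also have $\langle w,q\rangle=0$. Therefore
$$v^\top K^{-1}v\le\|w-q\|^2=\frac1\mu+\|q\|^2.$$

Integrating (K2) along the segment from $x_1$ to $x_2$ gives $|\partial^\alpha w(x)|\le C|x-x_1|^{-|\alpha|}$ for $|x-x_1|\ge\ell/2$. Consequently,
$$|\partial^\alpha q(x)|\le C(\ell+|x-x_1|)^{-|\alpha|},\qquad x\in\Omega,\ |\alpha|\le d+1.$$
Use a dyadic partition of unity around $x_1$ to write $q=\sum_{j\ge0}q_j$, where $2^j\ell\le C$ for all nonzero terms. Each $q_j$ is supported in a ball of radius $C2^j\ell$ and satisfies $|\partial^\alpha q_j|\le C(2^j\ell)^{-|\alpha|}$. By the Sobolev interpolation inequality,
$$\|q_j\|^2\le C\|q_j\|_{L^2(\Omega)}\|q_j\|_{W^{d+1}(\Omega)}\le\frac C{2^j\ell}.$$
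Summing the norms gives $\|q\|^2\le C/\ell$. It follows that
$$v^\top\big(K/\mu-2I+\mu K^{-1}\big)v\le C\mu/\ell.$$
Some eigenvalue thus satisfies $\lambda/\mu-2+\mu/\lambda\le C\mu/\ell$. The left side is at least $\log^2(\lambda/\mu)$, which proves (8).

*Step 2: isolated pairs occur on all scales.* For $1\le j\le J=\lfloor d^{-1}\log_2n\rfloor$, let
$$u_j=2^{-j}n^{-1/d},\qquad\ell_j=2^{-j/2}n^{-1/d},\qquad s_j=\min\{j,J+1-j\}.$$
Divide $[u_j,2u_j]$ into $s_j^2$ intervals of equal length, and let $V$ be one of them.

For large $n$ and each $x\in\Omega$, continuity and (7) give an $x'\in\Omega$ for which $\mu(x,x')$ is the midpoint of $V$. The Lipschitz property keeps $\mu(x,\cdot)$ in $V$ on a ball of radius $cu_j/s_j^2$ around $x'$. Using (7) again for the upper bound, we obtain, uniformly in $x$,
$$cu_j^ds_j^{-2d}\le\mathbb P\big(\mu(x,x_2)\in V\big)\le Cu_j^d.$$

Let $N$ count the pairs $i<i'$ with $\mu(x_i,x_{i'})\in V$, and let $p_V=\mathbb P(\mu(x_1,x_2)\in V)$. Disjoint pairs are independent, so $\operatorname{Var}N\le n^2p_V+Cn^3p_Vu_j^d$. We have $2^{(J-j)d}\le n^2u_j^d\le n$, so Chebyshev's inequality gives
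$$\mathbb P(N\le\mathbb EN/2)\le Cs_j^{2d}\Big(\frac1{n^2u_j^d}+\frac1n\Big)\le Cs_j^{2d}2^{-s_jd}.$$

Call a counted pair *crowded* if a third input lies within distance $\ell_j$ of $x_i$. The expected number of crowded pairs is at most $Cn\ell_j^d\,\mathbb EN=C2^{-jd/2}\,\mathbb EN$. By Markov's inequality and the previous bound, the probability that $V$ has no uncrowded pair is at most $Cs_j^{2d}2^{-s_jd/2}$.

Each value of $s_j$ occurs at most twice. For a large constant $s_*$, a union bound therefore shows that, with probability at least $1-\delta$, every interval at every level with $s_j\ge s_*$ has an uncrowded pair. Increasing $s_*$ if necessary, (7) ensures that such a pair is at distance at most $\ell_j/4$.

On these levels, (8) gives
$$\operatorname{gap}(u/n)\le s_j^{-2}+C2^{-j/4},\qquad u\in[u_j,2u_j].$$
The sum of these bounds over $j$ is at most $C$. The rest of $[n^{-2/d},n^{-1/d}]$ has logarithmic length at most $(2s_*+1)\log2$, and there we use $\operatorname{gap}\le1$. Substituting $\lambda=u/n$ completes the proof. ∎

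**Proof of Proposition 4.** *(K1).* The Fourier transform of the Laplace kernel is a multiple of $(1+\sigma^2|\omega|^2)^{-(d+1)/2}$. Its RKHS on $\mathbb R^d$ is therefore $W^\nu(\mathbb R^d)$, which restricts to $W^\nu(\Omega)$.

For the NTK, we use the following known fact. On the sphere $\mathbb S^d$, the RKHS of $F_D$ is contained in $W^\nu(\mathbb S^d)$ and contains all even functions in that space (Bietti and Mairal, 2019, for $D=1$; Bietti and Bach, 2021, and Chen and Xu, 2021, for $D\ge2$).

The map $x\mapsto\tilde x/|\tilde x|$ sends $\Omega$ diffeomorphically onto a compact Lipschitz domain in an open hemisphere. Every $W^\nu$ function on this domain has an even $W^\nu$ extension to the sphere. Multiplication by $|\tilde x|$ is an isomorphism of $W^\nu(\Omega)$. Hence $\mathcal H=W^\nu(\Omega)$, and the norms are equivalent by the closed graph theorem.

*(K2).* We have $1-\cos\vartheta_l=\vartheta_{l-1}^2G(\vartheta_{l-1})$, where $G$ is smooth and positive on $[0,\pi]$. Since $\cos\vartheta_l\ge0$, the angle
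$$\vartheta_l=2\arcsin\Big(\vartheta_{l-1}\sqrt{G(\vartheta_{l-1})/2}\Big)$$
is a smooth function of $\vartheta_{l-1}$. Thus $F_D$ is a smooth function of $\vartheta_0$.

Both kernels are consequently smooth functions of $(x,x',\sqrt q)$, where $q=|x-x'|^2$ or $q=\vartheta_0^2$. In both cases, $q$ is smooth in a neighborhood of $\Omega\times\Omega$ and comparable to $|x-x'|^2$. For $\vartheta_0^2$, this uses that an open hemisphere contains no antipodal points. In particular, $|\nabla q|\le C|x-x'|$. By the chain rule, all derivatives of order $j\ge1$ of $\sqrt q$, and hence of $k$, are $O(|x-x'|^{1-j})$. This gives (K2). ∎
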